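# Cucker–Smale flocking to a prescribed velocity by alternating leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which asymptotic velocities a discrete-time Cucker–Smale flock can reach when the only freedom is the order in which its admissible rooted leaderships are used. Consider $N$ agents in $\mathbb R^d$ with time step $h<1/N$. We prove that the whole convex hull of the initial velocities is reached exactly, from every initial state that flocks under all switching signals, if and only if every ordered list of $\min\{d,N-1\}$ agents forms a hierarchy at the top of some admissible digraph. If this holds for lists of $\min\{d+2,N\}$ agents, an explicit rule reaches every point of the hull from every initial state whenever the decay exponent satisfies $\beta\le 1/2$. This range of $\beta$ is sharp. For $\beta\le 1/(2(N-1))$, we also show that reaching the hull in the limit $h\to0$ is equivalent to a weaker condition, in which lists are replaced by sets.

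**Index Terms.** Cucker–Smale model, alternating leaders, rooted leadership, asymptotic velocity.

## I. Introduction

This paper is concerned with the velocity on which a flock with alternating leaders finally agrees. Let $x_i,v_i\in\mathbb R^d$ be the position and velocity of agent $i\in\mathcal V=\{1,\dots,N\}$, where $N\ge2$. On a switching digraph, the Cucker–Smale (C-S) model [6] takes the form

$$
\begin{aligned}
x_i(t+1)&=x_i(t)+hv_i(t),\\
v_i(t+1)&=v_i(t)+h\sum_{j=1}^N\chi^{\sigma(t)}_{ij}\,\psi(|x_i(t)-x_j(t)|)\,[v_j(t)-v_i(t)],\\
\psi(r)&=(1+r^2)^{-\beta},\qquad \beta\ge0 .
\end{aligned}\tag{1}
$$

The signal $\sigma$ selects one digraph at each step from a given admissible family, and $\chi^{\sigma(t)}$ is its adjacency matrix.

For symmetric coupling, the limit velocity is the initial mean. Under the hierarchical leadership of Shen [12] and the rooted leadership of Li and Xue [11], it is the velocity of the leader. Li and Ha [10] allowed the leader to change. For $h<1/(N+1)$, they proved flocking for all data if $2\beta(N-1)^2<1$, and for small data otherwise. Cucker and Dong [5] later raised the exponent for switching directed topologies to $1/(2(N-1))$, and random switching was studied in [7]. These results do not identify the limit. Li and Ha point out that it is not known in advance, and their simulations show that it depends strongly on the signal.

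This suggests the following question. *Which velocities can the flock select, using nothing but the order in which its members lead?* The limit must lie in the convex hull of the initial velocities. We determine the families for which this is the only restriction.

Call a family *$k$-complete* if, for every ordered list of $k$ distinct agents, it contains a digraph in which each listed agent listens only to its predecessors in the list. For $k>N$, read $N$ in place of $k$. Put $n=\min\{d,N-1\}$ and let $h<1/N$. Our results are as follows.

1. The whole hull is attained, from every datum that flocks under all signals, if and only if the family is $n$-complete (Theorem 3.1).
2. For a $(d+2)$-complete family, the whole hull is attained from every datum if and only if $\beta\le1/2$ (Theorem 3.2). For an $N$-complete family and such $\beta$, a rule that never measures a velocity leads the flock exactly to its initial mean velocity.
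3. For $\beta\le1/(2(N-1))$, the attainable set converges to the hull as $h\to0$, for every datum, if and only if every set of at most $n$ agents ignores all outsiders in some admissible digraph. In that case $n$ switches give an error $O(h)$ (Theorem 3.3).

The closest earlier results known to us belong to fractal geometry. Suppose that $\beta=0$ and that all followers listen to the leader only. The attainable set is then the attractor of the maps $z\mapsto(1-h)z+hv_i(0)$. Broomhead, Montaldi and Sidorov [2] studied these overlapping Sierpiński gaskets, and Sidorov [13, Proposition 2.4] proved that they fill the hull when $1-h\ge d/(d+1)$. With random leaders, the same linear system is a broadcast gossip algorithm, which gives the mean only in expectation [1]. Chevalier, Hendrickx and Jungers [4] decide whether some switching sequence produces a consensus, without prescribing its value. Control results for the C-S model such as [3] use external forces.

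For general digraphs and $\beta>0$, one step is not a similarity. It also depends on the positions, which the signal itself changes. We keep the covering idea of [2], [13], but base it on a different fact: the barycenter of a group that ignores outsiders stays in the group's velocity hull for one more step. A second difficulty is that the general flocking theorems stop far below $\beta=1/2$. We overcome it by ranking the agents according to their shares in the target velocity and proving that these shares stay bounded away from zero.

Section II describes the setting and collects consensus estimates. Section III contains the main results. Section IV treats examples, including the one simulated in [10], and Section V gives a summary.

**Notation:** $|\cdot|$ is the Euclidean norm, and $e_1,\dots,e_d$ is the standard basis. The diameters of the positions and velocities are $D_x(t)$ and $D_v(t)$. For nonempty $S\subset\mathcal V$, we write
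$$K_S(t)=\operatorname{conv}\{v_i(t):i\in S\},\qquad \bar v_S(t)=\frac1{|S|}\sum_{i\in S}v_i(t),\qquad K(t)=K_{\mathcal V}(t).$$
Probability vectors are row vectors.

## II. Preliminaries

### A. Flocks with alternating leaders

We write $j\to i$, and say that $i$ listens to $j$, if $\chi_{ij}=1$. There are no self-loops. A digraph is a *rooted leadership* if one agent, the leader, listens to nobody and has a directed path to every other agent [10], [11]. In particular, every other agent listens to somebody.

We fix a nonempty family of rooted leaderships, called admissible. A signal is any sequence of admissible digraphs, constant sequences included.

**Definition 2.1.**

1. A set $S\subset\mathcal V$ is *closed* in a digraph if its members listen only to members of $S$.
2. A digraph *begins with* a list $(i_1,\dots,i_k)$ of distinct agents if $\{i_1,\dots,i_l\}$ is closed for each $l\le k$.
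3. The family is *$k$-complete* if, for each list of $\min\{k,N\}$ distinct agents, some admissible digraph begins with it.

In (2), agent $i_1$ is the leader. The unlisted agents are unrestricted and may form cycles. For $k=N$, the digraph is a hierarchical leadership in the sense of [12]. A $k$-complete family is $l$-complete for $l\le k$, and an $(N-1)$-complete family is $N$-complete.

Except in Proposition 4.1, we assume
$$0<h<1/N.\tag{2}$$
Write the velocity equation as $v(t+1)=F(t)v(t)$. The flocking matrix $F(t)$ is stochastic, with
$$F_{ii}(t)>\frac1N>h,\qquad h\psi(D_x(t))\le F_{ij}(t)\le h\quad\text{if } j\to i,\tag{3}$$
and all other entries vanish. Hence $K(t+1)\subset K(t)$, and $D_v$ is nonincreasing. By (2),
$$D_x(\tau)\le D_x(t)+D_v(t)\le D_x(t)+D_v(0),\qquad t\le\tau\le t+N.\tag{4}$$

A solution *flocks* if $D_x$ is bounded and $D_v\to0$. The sets $K(t)$ then shrink to a single point $v^\infty$.

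**Definition 2.2.** The *attainable set* $\mathcal A\subset K(0)$ of an initial datum consists of the velocities $v^\infty$ produced by the signals under which it flocks. The datum is *regular* if it flocks under every signal.

### B. Consensus estimates

For a stochastic matrix $A$, let $\mu(A)=\min_{i,j}\sum_l\min\{A_{il},A_{jl}\}$. We use two known facts.

**Lemma 2.1** ([7, Lemma 2.2], [15, Theorem 5.1]).

1. The diameter of the points $(Av)_i$ is at most $1-\mu(A)$ times that of the points $v_i$.
2. If $A$ is a product of $N-1$ stochastic $N\times N$ matrices with positive diagonals, each of whose digraphs has a spanning tree, then $\mu(A)>0$.

The next lemma is a discrete form of the Lyapunov argument of Ha and Liu [8].

**Lemma 2.2.** Let $\phi:[0,\infty)\to(0,1)$ be nonincreasing, and let $X_m,W_m\ge0$ satisfy
$$X_{m+1}\le X_m+W_m,\qquad W_{m+1}\le(1-\phi(X_m))W_m,\qquad W_0<\int_{X_0}^\infty\phi .$$
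Then $X_m$ is bounded and $W_m\to0$ exponentially.

*Proof.* We have $\int_0^{X_{m+1}}\phi\le\int_0^{X_m}\phi+\phi(X_m)W_m$, so $W_m+\int_0^{X_m}\phi$ is nonincreasing. Thus $\int_{X_0}^{X_m}\phi\le W_0$. This bounds $X_m$ from above, and hence $\phi(X_m)$ from below. ∎

We now record a flocking criterion of the type found in [5], [10], with a proof under assumption (2).

**Proposition 2.1.** A datum is regular if
$$D_v(0)<h^{N-1}\int_{D_x(0)+D_v(0)}^\infty\psi(r)^{N-1}\,dr.$$
In particular, all data are regular if $\beta\le1/(2(N-1))$. For any $\beta$ and any fixed positions, the datum is regular when $D_v(0)$ is small enough.

*Proof.* Let $X_m$ and $W_m$ be the values of $D_x$ and $D_v$ at time $m(N-1)$. Put $\phi(r)=(h\psi(r+D_v(0)))^{N-1}$. By (3) and (4), each positive entry of the product of the next $N-1$ flocking matrices is at least $\phi(X_m)$. By Lemma 2.1, this product has $\mu\ge\phi(X_m)$, and so $W_{m+1}\le(1-\phi(X_m))W_m$. Now apply (4) and Lemma 2.2. ∎

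## III. Analysis of the flocking velocity

### A. The velocity hull

We first bound how much of its hull a closed group can lose in one step.

**Lemma 3.1.** If $S$ is closed in the digraph used at time $t$, then
$$(1-|S|h)K_S(t)+|S|h\,\bar v_S(t)\ \subset\ K_S(t+1)\ \subset\ K_S(t).$$
In particular, $\bar v_S(t)\in K_S(t+1)$.

*Proof.* The second inclusion holds because $S$ is closed and $F(t)$ is stochastic.

For the first, let $\ell$ be a linear functional. Choose $i\in S$ maximizing $\ell(v_i(t))$, and call the maximum $M$. By (3),
$$
\begin{aligned}
\ell(v_i(t+1))&=M-\sum_{j\in S\setminus\{i\}}F_{ij}(t)\,[M-\ell(v_j(t))]\\
&\ge M-h\sum_{j\in S}[M-\ell(v_j(t))]=(1-|S|h)M+|S|h\,\ell(\bar v_S(t)).
\end{aligned}
$$
Thus the support function of $K_S(t+1)$ dominates that of the set on the left. Both sets are compact and convex, so the inclusion follows. ∎

**Proposition 3.1.** Suppose that the family is $n$-complete. For every state at time $t$ and every $y\in K(t)$, some admissible digraph gives $y\in K(t+1)$.

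*Proof.* The set $\mathcal V$ is always closed, so $\bar v_{\mathcal V}(t)\in K(t+1)$ for every digraph. We may therefore assume $y\ne\bar v_{\mathcal V}(t)$.

The ray from $\bar v_{\mathcal V}(t)$ through $y$ leaves $K(t)$ at a point $z$ of a proper face. This face has dimension at most $n-1$. By Carathéodory's theorem, there are distinct agents $i_1,\dots,i_n$ such that
$$z=\sum_{k=1}^np_kv_{i_k}(t),\qquad p_1\ge\dots\ge p_n\ge p_{n+1}:=0,\qquad \sum_kp_k=1.$$
With $S_k=\{i_1,\dots,i_k\}$, summation by parts gives the convex combination
$$z=\sum_{k=1}^nk(p_k-p_{k+1})\,\bar v_{S_k}(t).$$
Use a digraph that begins with $(i_1,\dots,i_n)$. By Lemma 3.1, $K(t+1)$ contains each $\bar v_{S_k}(t)$. It therefore contains $z$, and hence $y$. ∎

The converse fails at the very first step when a list is missing.

**Proposition 3.2.** Suppose that no admissible digraph begins with $(1,\dots,n)$. Take any initial positions and any $\varepsilon>0$. Let $v_i(0)=\varepsilon e_i$ for $i\le n$ and $v_i(0)=0$ for $i>n$, and put $\eta=h\psi(D_x(0))$. Then
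$$\Omega=\Big\{\varepsilon\sum_{k=1}^np_ke_k:\ 0<1-p_1-\dots-p_k<\eta p_k\ \text{ for } k=1,\dots,n\Big\}$$
is a nonempty relatively open subset of $K(0)$, and $\Omega\cap K(1)=\emptyset$ for every admissible digraph.

*Proof.* The set $\Omega$ is relatively open in $K(0)$. It contains the point with $p_k=(1-\delta)\delta^{k-1}$ for small $\delta>0$.

Fix a digraph, and let $k\le n$ be minimal such that $\{1,\dots,k\}$ is not closed. No agent $i<k$ listens to $k$, while $k$ listens to some agent with a larger label.

Every point of $K(1)$ has the form $\varepsilon\sum_{l\le n}\pi_le_l$, where $\pi=qF(0)$ and $q$ is a probability vector. Since $F_{ik}(0)=0$ for $i<k$, we have $\pi_k\le\sum_{j\ge k}q_j$. By (3), every row $j\ge k$ of $F(0)$ has an entry at least $\eta$ in a column $l>k$; for $j>k$, take the diagonal entry. Therefore
$$1-\pi_1-\dots-\pi_k=\sum_{l>k}\pi_l\ge\eta\sum_{j\ge k}q_j\ge\eta\pi_k,$$
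and the point is not in $\Omega$. ∎

### B. A ranking rule and basic estimates

Proposition 3.1 keeps the target in the hull, but it does not make the hull shrink. We now give a rule that does both.

Let $S$ be a set of $s$ agents, and let $p(0)$ be a positive probability vector on $S$. The target is
$$y=\sum_{i\in S}p_i(0)v_i(0).$$
Assume that the family is $(s+1)$-complete. Let $j_0,j_1,\dots$ run cyclically through $\mathcal V\setminus S$.

**Ranking rule.** At time $t$, do the following.

1. List $S$ as $(i_1,\dots,i_s)$ in nonincreasing order of the *shares* $p_i(t)$.
2. Use any admissible digraph that begins with $(i_1,\dots,i_s,j_t)$. Omit $j_t$ if $S=\mathcal V$.
3. Set $p(t+1)=p(t)F^S(t)^{-1}$, where $F^S(t)$ is the $S\times S$ block of $F(t)$.

In the order of the ranking, $F^S(t)$ is stochastic and lower triangular with positive diagonal. Hence step 3 is well defined, and
$$\sum_{i\in S}p_i(t)=1,\qquad \sum_{i\in S}p_i(t)v_i(t)=y\qquad\text{for all } t.\tag{5}$$

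The key estimate is a lower bound on the shares that does not involve the communication weights. Its proof tracks sums of smallest entries, a device familiar from the study of cut-balanced systems [9].

**Proposition 3.3.** Under the ranking rule, for all $i\in S$ and $t\geq 0$,
$$p_i(t)\ge\rho:=\theta^{s-1}\min_{j\in S}p_j(0),\qquad\text{where }\theta=\frac{1-sh}{s}.$$

*Proof.* Suppose that $p=p(t)$ is positive. Label $S$ by the ranking, so that $p_1\ge\dots\ge p_s$. Write $F=F^S(t)$, $q=p(t+1)$ and $Q_k=\sum_{j>k}q_j$. We claim that
$$Q_k\ge\sum_{j>k}p_j,\qquad q_k\ge(1-sh)p_k,\qquad 1\le k\le s.\tag{6}$$

We argue by downward induction on $k$, so that $q_j>0$ for $j>k$. Since $p=qF$ and $F$ is lower triangular,
$$\sum_{j>k}p_j=\sum_{j>k}q_j\Big(1-\sum_{l\le k}F_{jl}\Big)\in[(1-kh)Q_k,\ Q_k].$$
This gives the first inequality in (6). It also gives $Q_k\le(s-k)p_k/(1-kh)$. Hence
$$F_{kk}q_k=p_k-\sum_{j>k}q_jF_{jk}\ge p_k-hQ_k\ge\frac{1-sh}{1-kh}\,p_k.$$
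As $0<F_{kk}\le1$, the second inequality follows. In particular, the shares remain positive for all time.

Let $m_k(t)$ be the sum of the $k$ smallest shares, so that $m_s(t)=1$. Take $T\subset S$ with $|T|=k<s$. If $T$ consists of the last $k$ agents in the ranking at time $t$, then $\sum_{j\in T}q_j\ge m_k(t)$ by (6). Otherwise, $T$ contains one of the first $s-k$ agents. That agent's share at time $t$ is at least $m_{k+1}(t)/(k+1)$, so (6) gives $\sum_{j\in T}q_j\ge\theta m_{k+1}(t)$. Thus
$$m_k(t+1)\ge\min\{m_k(t),\ \theta m_{k+1}(t)\}.$$
Induction on $t$ yields $m_k(t)\ge\theta^{s-k}\min_jp_j(0)$ for all $k$. The case $k=1$ is the assertion. ∎

The shares thus form a uniformly positive absolute probability sequence for the matrices $F^S(t)$. We can therefore use the weighted variance, as Touri and Nedić do in [14].

**Proposition 3.4.** Under the ranking rule, the quantity $E(t)=\sum_{i\in S}p_i(t)|v_i(t)-y|^2$ satisfies
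$$E(t+1)\le\Big(1-\frac{\rho h}{N^2}\,\psi(D_x(t))\Big)E(t).$$

*Proof.* All indices in this proof run over $S$. From $p(t)=p(t+1)F^S(t)$ and the variance identity,
$$E(t)-E(t+1)=\sum_ip_i(t+1)\sum_{j<l}F_{ij}(t)F_{il}(t)\,|v_j(t)-v_l(t)|^2.$$
Keep only the pairs that contain $i$. By (3) and Proposition 3.3,
$$E(t)-E(t+1)\ge\frac{\rho h}{N}\,\psi(D_x(t))\sum_{j\to i}|v_i(t)-v_j(t)|^2.$$
Each member of $S$ except the first listens to a predecessor, so these arcs connect $S$. By the Cauchy–Schwarz inequality along a path, the last sum is at least $(\operatorname{diam}K_S(t))^2/N$. Finally, $y\in K_S(t)$ by (5), and hence $E(t)\le(\operatorname{diam}K_S(t))^2$. ∎

### C. Attainable velocities

We can now state and prove the main results.

**Theorem 3.1.** Let $\beta\ge0$, $0<h<1/N$ and $n=\min\{d,N-1\}$. The following are equivalent.

1. The admissible family is $n$-complete.
2. For every datum and every $y\in K(0)$, some signal gives $y\in K(t)$ for all $t$.
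3. $\mathcal A=K(0)$ for every regular datum.

If these conditions fail, then for any initial positions there is a regular datum whose attainable set misses a nonempty relatively open subset of $K(0)$.

*Proof.* Repeated use of Proposition 3.1 shows that (1) implies (2).

For a regular datum, $\bigcap_tK(t)=\{v^\infty\}$ under every signal. Hence (2) implies (3).

If (1) fails, relabel the agents so that Proposition 3.2 applies. For small $\varepsilon$, that datum is regular by Proposition 2.1. Since $v^\infty\in K(1)$ under every signal, $\mathcal A\cap\Omega=\emptyset$. Thus (3) fails, and the last assertion holds. ∎

**Theorem 3.2.** Let $0<h<1/N$.

1. Let $0\le\beta\le1/2$, and let $p$ be a probability vector on $\mathcal V$ with $s$ positive entries. Suppose that the family is $(s+1)$-complete. Then every datum flocks under the ranking rule started from $p$ on its support, and all velocities converge exponentially to $\sum_ip_iv_i(0)$.
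2. If $0\le\beta\le1/2$ and the family is $(d+2)$-complete, then $\mathcal A=K(0)$ for every datum.
3. If $\beta>1/2$, there are data with $\mathcal A=\emptyset$, whatever the family.

*Proof.* (1) Let $S$ be the support of $p$, and let $y$ be the target. We work with blocks of $N$ steps. Define
$$X_m=D_x(mN),\qquad \eta_m=h\psi(X_m+D_v(0)),\qquad \kappa=\tfrac12\rho N^{-N},$$
$$U_m=\max_{i\in\mathcal V}|v_i(mN)-y|,\qquad u_m=\max_{i\in S}|v_i(mN)-y|,\qquad w_m=\sqrt{E(mN)/\rho}.$$
Clearly $u_m\le U_m$, and $u_m\le w_m$ by Proposition 3.3. Proposition 3.4 and the inequality $\sqrt{1-a}\le1-a/2$ give
$$w_{m+1}\le(1-\kappa\eta_m)w_m.\tag{7}$$

Next we estimate the agents outside $S$. For $t\ge mN$, all velocities lie within $U_m$ of $y$. Those of $S$ lie within $u_m$ of $y$, because $S$ is always closed.

Each $j\notin S$ equals $j_t$ for some $t\in[mN,(m+1)N)$. At that time it listens to a member of $S$, with weight at least $\eta_m$ by (3) and (4). Therefore
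$$U_m-|v_j(t+1)-y|\ge\eta_m(U_m-u_m).$$
Since $F_{jj}>1/N$, each later step retains at least the fraction $1/N$ of this gap. At most $N-1$ steps remain in the block, and $\kappa\le N^{-(N-1)}$. At the end of the block, we thus have $|v_j-y|\le U_m-\kappa\eta_m(U_m-u_m)$. The members of $S$ satisfy the same bound, since its right side is at least $u_m$. Consequently,
$$U_{m+1}\le U_m-\kappa\eta_m(U_m-w_m).\tag{8}$$

Set $W_m=2U_m+4w_m$. By (7) and (8),
$$W_{m+1}\le W_m-2\kappa\eta_m(U_m+w_m)\le(1-\tfrac12\kappa\eta_m)W_m.$$
Moreover, $D_v(mN)\le W_m$, so (4) gives $X_{m+1}\le X_m+W_m$.

Apply Lemma 2.2 with $\phi(r)=\frac12\kappa h\psi(r+D_v(0))$. The integral of $\phi$ diverges because $\beta\le1/2$. Hence $X_m$ is bounded and $U_m\to0$ exponentially. Together with (4), this proves (1).

(2) By Carathéodory's theorem, each point of $K(0)$ is a convex combination of at most $d+1$ initial velocities. Apply (1).

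(3) Take $x_i(0)=iRe_1$ and $v_i(0)=ie_1$. Since $\beta>1/2$, we can choose $R$ so large that
$$N^2h\sum_{\tau\ge0}\psi(R+h\tau/2)\le\tfrac14.$$
Suppose that $|v_i(\tau)-v_i(0)|\le1/4$ for all $i$ and all $\tau\le t$. Then all mutual distances at time $\tau\le t$ are at least $R+h\tau/2$. Summing the velocity equation and using $D_v\le N$ gives $|v_i(t+1)-v_i(0)|\le1/4$. By induction, $D_v(t)\ge1/2$ for all $t$ and every signal. ∎

The hole in Proposition 3.2 shrinks with $h$. The next theorem identifies the families for which a hole survives as $h\to0$.

**Theorem 3.3.** Let $\beta\ge0$ and $0<h<1/N$. Consider the condition

**(C)** every nonempty set of at most $n$ agents is closed in some admissible digraph.

1. Suppose that (C) holds and that the datum flocks under every eventually constant signal. Then for each $y\in K(0)$, some signal with at most $n$ switches gives $|v^\infty-y|\le nNhD_v(0)$.
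2. Suppose that (C) fails. Then there are a datum, a point $y\in K(0)$ and a number $\delta>0$, all independent of $h$, such that no attainable velocity lies within $\delta$ of $y$ for any $h\le1/(4N^2)$.

In particular, let $\beta\le1/(2(N-1))$. Then (C) holds if and only if, for every datum, $\mathcal A\to K(0)$ in Hausdorff distance as $h\to0$.

*Proof.* (1) We prove the following claim by induction on $k\le n$. Suppose that $S$ is closed in some admissible digraph, $\dim K_S(t)\le k$ and $z\in K_S(t)$. Then some continuation from time $t$, with at most $k$ switches, gives $|v^\infty-z|\le kNhD_v(0)$. The assertion is the case $S=\mathcal V$, $t=0$, $k=n$.

Hold a digraph in which $S$ is closed. If $z$ stays in $K_S$ forever, then $v^\infty=z$. This always happens when $k=0$.

Otherwise, let $\tau\ge t$ be the last time at which $z\in K_S(\tau)$. By Lemma 3.1, $z\ne\bar v_S(\tau)$. Hence
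$$z=(1-\alpha)z'+\alpha\bar v_S(\tau),$$
where $z'$ lies on a proper face of $K_S(\tau)$ and $0\le\alpha<1$. Since $z\notin K_S(\tau+1)$, the same lemma forces $\alpha<|S|h$. Thus $|z-z'|\le NhD_v(0)$.

By Carathéodory's theorem, $z'\in K_{S'}(\tau)$ for a set $S'$ of at most $k$ agents. Then $\dim K_{S'}(\tau)\le k-1$, and $S'$ is closed in some digraph by (C). Switch at time $\tau$ to the continuation that the induction hypothesis provides for $S'$ and $z'$.

(2) Suppose that $S=\{1,\dots,k\}$, with $k\le n$, is never closed. Put all agents at the origin, with $v_i(0)=e_i$ for $i\le k$ and $v_i(0)=0$ otherwise. Let
$$T=\lfloor1/(4N^2h)\rfloor,\qquad \Phi=F(T-1)\cdots F(0).$$
Then $1/(8N^2)\le hT\le1/(4N^2)$, and $D_x\le1$ up to time $T$. Any product of at most $T$ diagonal entries of flocking matrices is at least $1-NhT\ge1-1/(4N)$. In particular, the off-diagonal entries of $\Phi$ are at most $1/(4N)$.

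At each step some arc enters $S$. Hence one arc $j\to i$, with $j\notin S$ and $i\in S$, is present in at least $T/N^2$ of the first $T$ steps. Summing the terms of $\Phi_{ij}$ that use this arc once and diagonal entries otherwise, we get
$$\Phi_{ij}\ge\frac{T}{N^2}\cdot\frac{h\psi(1)}2\ge c:=\frac{\psi(1)}{16N^4}.$$

Any limit velocity lies in $K(T)$. It therefore equals $\sum_{l\le k}\pi_le_l$, where $\pi=q\Phi$ for a probability vector $q$. Now $\pi_j\ge cq_i$ and $\pi_i\le q_i+1/(4N)$, so
$$1-\sum_{l\le k}\pi_l\ge c\Big(\min_{l\le k}\pi_l-\frac1{4N}\Big).$$
This is a closed condition on $v^\infty$, independent of $h$ and of the signal. The point $y=(e_1+\dots+e_k)/k$ violates it.

The last assertion follows from (1), (2) and Proposition 2.1. ∎

## IV. Examples

### A. One digraph for each leader

Suppose that each agent leads in exactly one admissible digraph. Such a family is $1$-complete. On the line, every velocity in the hull is therefore attained from regular data, whatever the digraphs are.

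For $d\ge2$ and $N\ge3$ the answer is different. Here $2$-completeness forces every follower to listen to the leader only, so each digraph is a *star*. Conversely, the $N$ stars form an $N$-complete family. By Theorems 3.1 and 3.2, **$\mathcal A=K(0)$ for all data if and only if all the digraphs are stars and $\beta\le1/2$.**

Condition (C) is strictly weaker than $n$-completeness in this case. Let $\mathcal H_r$ have leader $r$. Let the agents $j>r$ listen to $r$ only, and the agents $j<r$ listen to all the others. Every nonempty set $S$ is closed in $\mathcal H_{\min S}$, but $\mathcal H_2$ is not a star. For $\beta\le1/(2(N-1))$, this family reaches every velocity in the hull up to $O(h)$. Yet for some data it misses a relatively open set for every $h<1/N$.

### B. Stars with a dwelling time

The simulations in [10] keep each star for a fixed number $m$ of steps. The admissible values of $m$ can be found exactly. For $\beta=0$, the sufficiency below is [13, Proposition 2.4].

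**Proposition 4.1.** Let $0<h<1$ and $0\le\beta\le1/2$. Let the family consist of the $N$ stars, and allow switches only at multiples of $m$. Then every point of $K(0)$ is attained from every datum if and only if
$$(1-h)^m\ge\frac n{n+1}.$$

*Proof.* The flocking matrices are stochastic, and all entries in the leader's column are at least $h\psi(D_x(t))$. By Lemmas 2.1(1) and 2.2, every solution flocks. During a term of leader $r$ that starts at time $t$, the velocity $v_r$ is constant. For $j\ne r$,
$$v_j(t+m)-v_r=\lambda_j\,(v_j(t)-v_r),\qquad \lambda_j=\prod_{\tau=t}^{t+m-1}(1-F_{jr}(\tau))\ge(1-h)^m.$$

Assume the stated inequality, and let $y\in K(t)$. Write $y=\sum_ip_iv_i(t)$ as a convex combination with at most $n+1$ positive weights. Choose a leader $r$ with $p_r\ge1/(n+1)$. Then
$$y=v_r+\sum_{j\ne r}\frac{p_j}{\lambda_j}\,(v_j(t+m)-v_r),\qquad \sum_{j\ne r}\frac{p_j}{\lambda_j}\le1.$$
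Thus $y\in K(t+m)$. Repeating this choice gives $v^\infty=y$.

Now assume that the inequality fails. Put all agents at the origin, and let the set of their velocities be the vertex set of an $n$-simplex. If the simplex is small enough, then $\lambda_j<n/(n+1)$ in the first term, for any leader and any follower $j$. The barycentric coordinate of the leader's vertex then exceeds $1/(n+1)$ throughout $K(m)$. Hence the centroid of the simplex is not attainable. ∎

For $m=1$ and $N\le d+1$, the condition reads $h\le1/N$. The constant in (2) therefore cannot be increased in general.

The example of [10] has $N=d=3$, $h=0.2$ and $\beta=1/4$. Since $0.8\ge2/3>0.8^2$, the whole velocity triangle is attainable from every datum when $m=1$. This fails for every $m\ge2$.

For stars, the ranking rule is particularly simple. The agent $r$ with the largest share leads. Each follower $j$ divides its share by $1-h\psi(|x_j-x_r|)$, and the leader keeps the remainder. As an illustration, take $N=3$, $h=0.2$ and $\beta=0$. The cyclic order $1,2,3,1,2,3,\dots$ gives
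$$v^\infty=\frac{25v_1(0)+20v_2(0)+16v_3(0)}{61}.$$
The ranking rule with equal initial shares, breaking ties by label, starts with $1,2,3,3,2,1$ and gives the exact mean.

## V. Conclusion

For $h<1/N$, we characterized the families of rooted leaderships that let a C-S flock select any velocity in its initial hull from all regular data. The condition concerns only the top $\min\{d,N-1\}$ ranks of the digraphs. With $\min\{d+2,N\}$ prescribed ranks, the ranking rule works for all data in the sharp range $\beta\le1/2$.

The two conditions coincide when $N\le d+1$, and also when $d\ge2$ and there is one digraph for each leader. One case remains open: families that are $n$-complete but not $(d+2)$-complete, with $1/(2(N-1))<\beta\le1/2$ and data that are not regular. There Theorem 3.1 keeps any target in the hull forever, but we have not shown that the flock can also be made to converge to it.

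## References

[1] T. C. Aysal, M. E. Yildiz, A. D. Sarwate and A. Scaglione, "Broadcast gossip algorithms for consensus," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[2] D. Broomhead, J. Montaldi and N. Sidorov, "Golden gaskets: variations on the Sierpiński sieve," *Nonlinearity*, vol. 17, pp. 1455–1480, 2004.

[3] M. Caponigro, M. Fornasier, B. Piccoli and E. Trélat, "Sparse stabilization and optimal control of the Cucker–Smale model," *Math. Control Relat. Fields*, vol. 3, 2013.

[4] P.-Y. Chevalier, J. M. Hendrickx and R. M. Jungers, "Reachability of consensus and synchronizing automata," *Proc. 54th IEEE Conf. Decision and Control*, pp. 4139–4144, 2015.

[5] F. Cucker and J.-G. Dong, "On flocks under switching directed interaction topologies," *SIAM J. Appl. Math.*, vol. 79, pp. 95–110, 2019.

[6] F. Cucker and S. Smale, "Emergent behavior in flocks," *IEEE Trans. Automat. Control*, vol. 52, 2007.

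[7] J.-G. Dong, S.-Y. Ha, J. Jung and D. Kim, "On the stochastic flocking of the Cucker–Smale flock with randomly switching topologies," arXiv:1911.07390.

[8] S.-Y. Ha and J.-G. Liu, "A simple proof of the Cucker–Smale flocking dynamics and mean-field limit," *Commun. Math. Sci.*, vol. 7, 2009.

[9] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[10] Z. Li and S.-Y. Ha, "Cucker–Smale flocking with alternating leaders," arXiv:1310.3875.

[11] Z. Li and X. Xue, "Cucker–Smale flocking under rooted leadership with fixed and switching topologies," *SIAM J. Appl. Math.*, vol. 70, 2010.

[12] J. Shen, "Cucker–Smale flocking under hierarchical leadership," *SIAM J. Appl. Math.*, vol. 68, 2007.

[13] N. Sidorov, "Combinatorics of linear iterated function systems with overlaps," *Nonlinearity*, vol. 20, 2007; arXiv:math/0703607.

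[14] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[15] C. W. Wu, "Synchronization and convergence of linear dynamics in random directed networks," *IEEE Trans. Automat. Control*, vol. 51, 2006.
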